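\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,booktabs,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\av}{av}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Acceleration below Nesterov's threshold]{Acceleration below Nesterov's Threshold in the Gradient-Memory Anchor Flow: Universal Bounds and Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
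The gradient-memory anchor flow of Izuchukwu, Obini, Yao and Zeng combines the friction $\alpha/t$ of Nesterov's ODE with a linear and a cubic feedback. Its rate $\mathcal O(t^{-2})$ is known for $\alpha\ge3$, where the friction alone already gives that rate. We show that the cubic feedback, used without the linear one, produces the rate for every $\alpha>1$. For convex $F\in C^1(\R^d)$ with a unique minimizer, and for a splitting parameter $a$ outside an explicit interval, we bound $\limsup t^2(F(x(t))-F^\star)$ by a constant that depends neither on $F$ nor on the initial data. For the same values of $a$ and for $\alpha\ge3$, the critical value included, we obtain the rate $o(t^{-2})$ and convergence of the trajectory for every convex $F\in C^1(\R^d)$ with a minimizer. In the plane the excluded interval is the single point $a=2/3$, and we prove that the universal bound fails there. We also show that the order $t^{-2}$ is attained, and that adding the linear feedback can destroy the acceleration.
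\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and Motivation}
The value $\alpha=3$ is a threshold for Nesterov's ODE
\begin{equation}\label{NODE}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla F(x(t))=0 .
\end{equation}
If $F$ is convex and attains its minimum $F^\star$, then $F(x(t))-F^\star=\mathcal O(t^{-2})$ for $\alpha\ge3$ \cite{SBC}. For $\alpha<3$ the guaranteed rate drops to $\mathcal O(t^{-2\alpha/3})$. This exponent cannot be improved, even when the minimizer is unique \cite{AAD,ACR,ADR}.

Izuchukwu, Obini, Yao and Zeng \cite{IOYZ} recently coupled \eqref{NODE} to an anchor $z(t)$ that accumulates past gradients. Their system has a splitting parameter $a$, a linear feedback of strength $\gamma$, and a cubic \emph{restoring--damping} feedback of strength $\eta$. Both feedbacks act on a phase variable $y$. The system is defined for all $\alpha>1$, but its rate is studied only for $\alpha\ge3$. There the feedbacks are shown to preserve the rate of \eqref{NODE}, with a constant that does not involve $\eta$. We ask the following question.
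\begin{quote}
\emph{Can the nonlinear feedback create the accelerated rate when the friction is too weak to give it?}
\end{quote}

There is a reason to hope so. The anchor integrates $t\nabla F(x(t))$, so oscillations of $x$ that decay too slowly should drive $z$ far from $x$. The gain of the feedback is then large. There is also an obstacle. The feedback dissipates a weighted sum of the products $(x_i-z_i)^2y_i^2$. This sum vanishes on a union of $2^d$ subspaces and gives no pointwise control of the energy. A trajectory could jump rapidly between these subspaces and lose almost nothing. We show that convexity forbids such motion near a minimizer unless $a$ lies in the interval
\begin{equation}\label{window}
\mathcal R_d:=\Bigl[\frac{n}{2n-1},\frac{n}{n+1}\Bigr],\qquad n:=\max\{d,2\}.
\end{equation}
For example, $\mathcal R_2=\{2/3\}$ and $\mathcal R_3=[3/5,3/4]$.

\subsection{Main Contributions}
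Let $S:=\argmin F$. In (i)--(iii) we take $\gamma=0$ and let the cubic feedback act in every coordinate, with smallest coefficient $\underline\eta>0$.
\begin{enumerate}
\item[(i)] If $a\notin\mathcal R_d$, $1<\alpha<3$ and the minimizer is unique, then every solution satisfies
\begin{equation}\label{main}
\limsup_{t\to\infty}t^2\bigl(F(x(t))-F^\star\bigr)\le C_{d,a}\,\frac{(\alpha-1)^2(3-\alpha)}{\underline\eta},
\end{equation}
where $C_{d,a}$ depends only on $d$ and $a$. The same holds for any compact $S$ if $\eta$ is small enough (Theorem~\ref{thm:main}).
\item[(ii)] If $a\notin\mathcal R_d$ and $\alpha\ge3$, then $F(x(t))-F^\star=o(t^{-2})$ and $x(t)$ converges, with no restriction on $S$ (Theorem~\ref{thm:critical}).
\item[(iii)] If $S$ is compact and $F$ satisfies a growth condition, the rate $\mathcal O(t^{-2})$ holds for all $\alpha>1$, $\eta>0$ and $a\in(1/2,1)$ (Theorem~\ref{thm:growth}).
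\item[(iv)] For $1<\alpha<2$ the order $1/(\eta t^2)$ is attained by a quadratic. For $1<\alpha<3/2$, any $\gamma>0$ can destroy the rate $\mathcal O(t^{-2})$. For the same $\alpha$, no bound independent of $F$ and the data holds when $d=2$ and $a=2/3$ (Section~\ref{sec:examples}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} rewrites the system in logarithmic time, and Section~\ref{sec:relations} compares our results with earlier work. Section~\ref{sec:existence} gives global existence for $\alpha>1$. Section~\ref{sec:rates} contains the dissipation lemmas and the convergence theorems. Section~\ref{sec:examples} presents three examples, and Section~\ref{sec:conclusion} lists what remains open. Two proofs are placed in the appendices.

\section{The Model in Logarithmic Time}\label{sec:model}
Let $\lambda:=\alpha-1$, $M=\operatorname{Diag}(m_1,\dots,m_d)$ and $D_M(r):=\operatorname{Diag}(m_1^2r_1^2,\dots,m_d^2r_d^2)$. In first-order form, the system of \cite{IOYZ} is
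\begin{equation}\label{SYS}
\left\{
\begin{aligned}
\dot x&=\frac1t\bigl[y-\lambda(x-z)\bigr],\\
\dot y&=-(2a-1)\,t\nabla F(x)-\gamma y-\frac{\eta}{t}D_M(x-z)y,\\
\dot z&=-\frac{1-a}{\lambda}\,t\nabla F(x),
\end{aligned}
\right.\qquad t\ge t_0>0 .
\end{equation}
Throughout the paper, $F\in C^1(\R^d)$ is convex, $S\ne\emptyset$, and
\[
\alpha>1,\qquad \tfrac12<a<1,\qquad \underline\eta:=\eta\min_i m_i^2>0 .
\]
\emph{We take $\gamma=0$, except in Propositions~\ref{prop:existence} and~\ref{prop:gamma}.} The substitution
\begin{equation}\label{scaling}
(x,y,z,F)\mapsto\bigl(sx,\,sy,\,sz,\,s^2F(\cdot/s)\bigr),\qquad s>0,
\end{equation}
preserves \eqref{SYS} and replaces $\eta$ by $\eta/s^2$.

Put $\tau:=\log t$, and let a prime denote $d/d\tau$. Define the constants
\[
\mu:=2a-1,\qquad \kappa:=\frac{1-a}{2a-1},\qquad k:=\frac{\lambda}{\kappa},
\]
and the variables
\[
f:=t^2(F(x)-F^\star),\qquad g:=t^2\nabla F(x),\qquad u:=k(x-z),\qquad v:=y-\kappa u,\qquad q:=y+u .
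\]
The feedback and its dissipation are
\[
N_i:=\frac{\eta m_i^2}{k^2}u_i^2y_i,\qquad \D:=\ip Ny=\frac{\eta}{k^2}\sum_i m_i^2u_i^2y_i^2 .
\]
System \eqref{SYS} becomes
\begin{equation}\label{log}
x'=v,\qquad y'=-\mu g-N,\qquad u'=\mu g+kv .
\end{equation}
Since $\mu(1+\kappa)=a$, we also have
\begin{equation}\label{vq}
v'=-ag-\lambda v-N,\qquad q'=kv-N .
\end{equation}
The gradient does not appear in the last equation, so $q$ will be a slow variable.

For $x^\star\in S$ we use the two energies
\[
H:=\mu f+\frac12\|y\|^2+\frac\kappa2\|u\|^2,\qquad
E=E_{x^\star}:=\mu f+\frac12\|y\|^2+\frac\kappa2\|u-k(x-x^\star)\|^2 .
\]
The last term of $E$ equals $\frac12\kappa k^2\|z-x^\star\|^2$, so $E$ is the Lyapunov functional of \cite[Proposition~5.1]{IOYZ}. From \eqref{log}, the identity $f'=2f+\ip gv$ and the convexity inequality $\ip{x-x^\star}{g}\ge f$, we get
\begin{align}
H'&=2\mu f+\lambda\ip uv-\D,\label{Hprime}\\
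E'&=2\mu f-\mu\lambda\ip{x-x^\star}{g}-\D\le(3-\alpha)\mu f-\D.\label{Eprime}
\end{align}
With $C$ depending only on the parameters of the system, we have
\begin{equation}\label{basic}
\bigl|\sqrt E-\sqrt H\bigr|\le C\|x-x^\star\|,\qquad |H'+\D|\le CH,\qquad \|N\|^2\le CH\D .
\end{equation}

\section{Relations with Existing Optimization Dynamics}\label{sec:relations}
For $\gamma=\eta=0$, the variable $x$ in \eqref{SYS} solves \eqref{NODE} with objective $aF$. The lower bounds of \cite{AAD,ADR} therefore show that the acceleration in \eqref{main} is due to the feedback. For \eqref{NODE} with $\alpha>3$, the trajectory converges and the rate is $o(t^{-2})$ \cite{ACPR,May}. At $\alpha=3$, convergence of the trajectory was proved by Jang and Ryu \cite{JR}; see also \cite{BFN}. We borrow their device of subtracting the energies centered at two minimizers, which is also used in \cite{IOYZ}. For every $\alpha<3$, Morteza \cite{Mor} constructs nonconvergent trajectories of \eqref{NODE}.

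The closest results are those of \cite{IOYZ}. They give the rate $\mathcal O(t^{-2})$ for $\alpha\ge3$, with a constant determined by the initial data. When $\gamma>0$ they also give convergence of $x(t)$, with limit $P_S(z(t_0))$ if $S$ is affine. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Rates for convex objectives without growth conditions.}\label{tab}
\begin{tabular}{lll}
\toprule
Dynamics & $1<\alpha<3$, unique minimizer & $\alpha=3$, any $S\neq\emptyset$\\
\midrule
Nesterov's ODE \cite{ACR,SBC} & $\mathcal O(t^{-2\alpha/3})$, sharp exponent & $\mathcal O(t^{-2})$\\
System \eqref{SYS} in \cite{IOYZ} & not treated & $\mathcal O(t^{-2})$\\
System \eqref{SYS} here ($\gamma=0$, $a\notin\mathcal R_d$) & $\mathcal O(t^{-2})$, universal asymptotic constant & $o(t^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

Closed-loop damping through the velocity is studied in \cite{ABC}. The closed-loop system of \cite{MCO} reaches rates arbitrarily close to $t^{-2}$, but it uses the value $F^\star$, which \eqref{SYS} does not. Bounds independent of the initial data are a known effect of superlinear damping combined with a superlinear restoring force \cite{GGH}. In that setting the dissipation dominates a power of the velocity. Here it does not, and Lemma~\ref{lem:rigid} is our substitute for that property.

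The resonance example in Section~\ref{sec:examples} has two ingredients with precedents for \eqref{NODE}. Slightly tilted walls convert transverse oscillation into a longitudinal force in \cite{Mor}, and angular momentum yields lower bounds in \cite{Ryu}.

\section{Global Existence}\label{sec:existence}

\begin{proposition}\label{prop:existence}
Let $\gamma\ge0$. For all initial data, \eqref{SYS} has a solution, and every maximal solution is defined on $[t_0,\infty)$. It is unique if $\nabla F$ is locally Lipschitz. Every solution satisfies $F(x(t))\to F^\star$, and $\dist(x(t),S)\to0$ if $S$ is compact.
\end{proposition}

\begin{proof}
Local existence and uniqueness follow from the Peano and Cauchy--Lipschitz theorems. A positive $\gamma$ only adds $-\gamma t\|y\|^2$ to \eqref{Eprime}. Hence $E'\le(3-\alpha)_+E$ and $E=\mathcal O(t^{(3-\alpha)_+})$. Thus $y$ and $z$ are bounded on bounded intervals. So is $x$, since $x'+\lambda x=y+\lambda z$. The solution is therefore global. As $(3-\alpha)_+<2$, we get $F(x(t))\to F^\star$. A convex function with a nonempty compact set of minimizers is coercive, which gives the last assertion.
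\end{proof}

The theorems of the next section apply to every solution.

\section{Dissipation, Accelerated Rates, and Convergence}\label{sec:rates}

\subsection{Intervals of small dissipation}
All intervals below are intervals of the variable $\tau$. We write $\av_I$ for the mean value over $I$.

\begin{definition}\label{def:quiet}
Let $0<\varepsilon<1$ and $R>0$. A compact interval $I$ of positive length is \emph{$(\varepsilon,R)$-quiet} for a solution if
\begin{enumerate}
\item[(Q1)] $|I|\le\varepsilon$, and $|H-R^2|\le\varepsilon R^2$ on $I$;
\item[(Q2)] $\int_I(\|N\|+k\|v\|)\,d\tau\le\varepsilon R$;
\item[(Q3)] $\av_I\sum_iy_i^2u_i^2\le\varepsilon R^4$.
\end{enumerate}
\end{definition}

\begin{lemma}[Dissipative or quiet]\label{lem:alt}
Let $0<\varepsilon<1$, $R_0>0$ and $\omega:=\varepsilon\underline\eta R_0^2/k^2$. There is $\theta_0>0$, depending only on $\varepsilon$, $R_0$ and the parameters of the system, with the following property. Suppose that
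\[
0<\theta\le\theta_0,\qquad R\ge R_0,\qquad |H(\tau)-R^2|\le\varepsilon R^2/2,\qquad I=[\tau,\tau+\theta/R].
\]
Then $H\le2R^2$ on $I$, and either $\av_I\D\ge\omega R^2$ or $I$ is $(\varepsilon,R)$-quiet.
\end{lemma}

\begin{proof}
We have $|I|\le\theta_0/R_0$ and $H'\le CH$, so $H\le2R^2$ on $I$ if $\theta_0$ is small. Suppose that $\av_I\D<\omega R^2$. By \eqref{basic} and the Cauchy--Schwarz inequality,
\[
\int_I|H'|\le(2C+\omega)R^2|I|,\qquad \int_I\|N\|\le\sqrt{2C\omega}\,R^2|I|=\sqrt{2C\omega}\,\theta R .
\]
Also $\int_Ik\|v\|\le C'R|I|$. Thus (Q1) and (Q2) hold if $\theta_0$ is small. Finally, $\av_I\sum_iy_i^2u_i^2\le k^2\omega R^2/\underline\eta\le\varepsilon R^4$.
\end{proof}

The next two lemmas use a common compactness argument. Consider a sequence of $(\varepsilon_j,R_j)$-quiet intervals $I_j$ with $\varepsilon_j\to0$. Only $d$ and $a$ are fixed. The objective, the solution and the other parameters may depend on $j$.

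Draw a time uniformly from $I_j$. By (Q1), the random vectors $(y/R_j,\,u/R_j,\,\mu f/R_j^2)$ lie in a fixed compact set. Along a subsequence they converge in law to some $(Y,U,\Phi)$. By \eqref{vq} and (Q2), we may also assume that $q/R_j$ converges uniformly to a constant vector $Q$. Then (Q1) and (Q3) give, almost surely,
\begin{equation}\label{limit}
Y+U=Q,\qquad Y_iU_i=0\ \ (1\le i\le d),\qquad \Phi=1-\frac12\|Y\|^2-\frac\kappa2\|U\|^2\ge0 .
\end{equation}
In particular, $Y$ takes its values in the finite set $\mathcal V:=\prod_i\{0,Q_i\}$. We put $V:=Y-\kappa U$. In the proofs we omit the index $j$.

\begin{lemma}[No confined quiet motion]\label{lem:rigid}
Let $a\notin\mathcal R_d$. There is $\varepsilon_0\in(0,1)$, depending only on $d$ and $a$, such that every $(\varepsilon_0,R)$-quiet interval $I$ satisfies
\[
\max_I\|x-x^\star\|>\varepsilon_0R|I|\qquad\text{for all }x^\star\in S .
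\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence as above with minimizers $x^\star$ such that $\|x-x^\star\|\le\varepsilon R|I|$ on $I$. Since $x'=v$, we have $\|\av_Iv\|\le2\varepsilon R$. Hence
\begin{equation}\label{nodrift}
\Ex Y=\kappa\,\Ex U .
\end{equation}

\emph{Step 1: an inequality above each level.} We claim that, for every $c\ge0$,
\begin{equation}\label{level}
\Ex(\Phi-c)_+\le\Ex\bigl[\mathbf 1_{\{\Phi\ge c\}}\|V\|\|Y\|\bigr],\qquad
\Ex(\Phi-c)_+\le\Ex\bigl[\mathbf 1_{\{\Phi\ge c\}}\|V\|\|U\|\bigr].
\end{equation}
Let $t_-$ be the value of $t$ at the left endpoint of $I$. Define
\[
\mathcal K:=\{\xi:\ \mu t_-^2(F(\xi)-F^\star)\le cR^2\},\qquad w:=x-P_{\mathcal K}x .
\]
The set $\mathcal K$ is closed and convex and contains $x^\star$, so $\|w\|\le\varepsilon R|I|$. The map $\mathrm{Id}-P_{\mathcal K}$ is nonexpansive, so $w$ is Lipschitz and $\|w'\|\le\|v\|$ almost everywhere. Moreover $w'=0$ almost everywhere on $\{w=0\}$, and $w\ne0$ implies $\mu f>cR^2$. Therefore
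\[
\|w'\|\le\mathbf 1_{\{\mu f\ge cR^2\}}\|v\|\qquad\text{a.e. on }I .
\]
Convexity gives
\[
\mu\ip wg\ge\mu t^2\bigl(F(x)-F(P_{\mathcal K}x)\bigr)\ge\bigl(\mu f-e^{2|I|}cR^2\bigr)_+ .
\]
On the other hand, \eqref{log} gives the two identities
\[
\mu\ip wg=\ip{w'}{y}-\ip wy'-\ip wN,\qquad
\mu\ip wg=-\ip{w'}{u}+\ip wu'-k\ip wv .
\]
Average them over $I$ and divide by $R^2$. In each identity the last two terms contribute $\mathcal O(\varepsilon)$, by (Q1), (Q2) and the bound on $\|w\|$. The integrands on the right of \eqref{level} are bounded and upper semicontinuous. We may therefore pass to the limit, and \eqref{level} follows.

\emph{Step 2: the highest level.} If $Q=0$, then $Y=U=0$ and $\Phi=1$, which contradicts \eqref{level} with $c=0$. So $Q\ne0$. For each $i$ with $Q_i\ne0$, \eqref{limit} and \eqref{nodrift} give
\[
\mathbb P(Y_i\ne0)=\frac{\kappa}{1+\kappa}=\frac{1-a}{a},\qquad \mathbb P(U_i\ne0)=\frac{2a-1}{a}.
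\]
If $Q_i=0$, then $Y_i=U_i=0$.

Suppose that $a>n/(n+1)$, with $n$ as in \eqref{window}. Then $\kappa<1$ and
\[
0<\mathbb P(Y\ne0)\le \frac{d(1-a)}{a}<1 .
\]
Since $Y\perp U$, we have
\[
\Phi=1-\frac\kappa2\|Q\|^2-\frac{1-\kappa}{2}\|Y\|^2 .
\]
Thus $\Phi$ takes finitely many values with positive probability. There are at least two of them, and the largest is taken exactly on $\{Y=0\}$. Choose $c$ strictly between the two largest values. In the first inequality of \eqref{level}, the left side is positive and the right side is zero. This is a contradiction.

Suppose instead that $a<n/(2n-1)$. Then $\kappa>1$ and $0<\mathbb P(U\ne0)\le d(2a-1)/a<1$. Now
\[
\Phi=1-\frac12\|Q\|^2-\frac{\kappa-1}{2}\|U\|^2 ,
\]
so the largest value of $\Phi$ is taken exactly on $\{U=0\}$. The second inequality of \eqref{level} gives the same contradiction.
\end{proof}

For arbitrary $a$ we use the condition
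\begin{equation}\label{G}
\dist(x,S)\,\|\nabla F(x)\|\le K\bigl(F(x)-F^\star\bigr).
\end{equation}

\begin{lemma}[Quiet motion under a growth condition]\label{lem:growth}
For all $K,\beta>0$ there is $\varepsilon\in(0,\frac12]$, depending only on $d,a,K,\beta$, with the following property. If $I$ is $(\varepsilon,R)$-quiet, and if \eqref{G} and $\dist(x,S)\le\varepsilon R|I|$ hold on $I$, then $\av_I\mu f\le\beta R^2$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such intervals with $\varepsilon\to0$ and $\Ex\Phi\ge\beta$. Since $\mathcal V$ is finite, there is $\phi\in C_c^1(\R^d;\R^d)$ with $\phi=0$ and $D\phi=\mathrm{Id}$ on $\mathcal V$. Put $w:=x-P_Sx$, and evaluate $\phi$ and $D\phi$ at $y/R$. Then
\[
\mu\ip{w}{D\phi\,g}=R\ip{w'}{\phi}-\ip{w}{R\phi}'-\ip{w}{D\phi\,N}.
\]
By convexity and \eqref{G}, the left side is at least $\mu f\,(1-K\|D\phi-\mathrm{Id}\|)$. We average and pass to the limit as in the previous proof. This gives
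\[
\Ex\Phi\le\Ex\bigl[\|V\|\|\phi(Y)\|\bigr]+K\,\Ex\bigl[\Phi\,\|D\phi(Y)-\mathrm{Id}\|\bigr]=0,
\]
a contradiction.
\end{proof}

\subsection{Accelerated objective-value estimates below the threshold}
The following elementary lemma turns decay on short intervals into an asymptotic bound. It is proved in Appendix~\ref{app:iter}.

\begin{lemma}\label{lem:iter}
Let $G$ be a $C^1$ function on a half-line $[\tau_1,\infty)$, and let $R_0,\theta,b,c>0$. Assume that $G'\le b\max\{G,R_0^2\}$, and that $G(\tau+\theta/R)\le G(\tau)-c$ whenever $G(\tau)=R^2$ with $R\ge R_0$. Then $\limsup_{\tau\to\infty}G\le R_0^2e^{2b\theta/R_0}$.
\end{lemma}

\begin{theorem}[Universal accelerated bound]\label{thm:main}
Let $a\notin\mathcal R_d$ and $1<\alpha<3$. There are constants $C_{d,a}$, depending only on $d$ and $a$, and $\delta=\delta(d,a,\alpha,M)>0$ with the following property. If $S$ is compact and $\sqrt\eta\,\diam S<\delta$, in particular if $S$ is a single point, then every solution of \eqref{SYS} satisfies
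\[
\limsup_{t\to\infty}t^2\bigl(F(x(t))-F^\star\bigr)\le C_{d,a}\frac{(\alpha-1)^2(3-\alpha)}{\underline\eta},
\qquad \|\dot x(t)\|=\mathcal O(t^{-1}).
\]
\end{theorem}

\begin{proof}
By \eqref{scaling} we may assume $\eta=1$. Fix $x^\star\in S$ and put $\sigma:=3-\alpha$. Apply Lemma~\ref{lem:alt} with
\[
\varepsilon=\varepsilon_0,\qquad R_0^2:=\frac{2\sigma k^2}{\varepsilon_0\underline\eta},
\]
so that $\omega=2\sigma$. Choose $\theta\le\theta_0$ so small that $\sigma\theta/R_0\le1/2$ and
\[
\|x-x^\star\|\le\varepsilon_0\theta\ \text{ and }\ E\ge R_0^2\quad\Longrightarrow\quad|H-E|\le\varepsilon_0E/2 .
\]
This is possible by \eqref{basic}, and $\theta$ does not depend on $F$ or on the solution. Put $\delta:=\varepsilon_0\theta$. By Proposition~\ref{prop:existence}, $\|x-x^\star\|\le\delta$ from some time $\tau_1$ on.

Let $\tau\ge\tau_1$ and suppose that $R^2:=E(\tau)\ge R_0^2$. Put $h:=\theta/R$ and $I:=[\tau,\tau+h]$. On $I$ we have $\|x-x^\star\|\le\varepsilon_0R|I|$, so $I$ is not $(\varepsilon_0,R)$-quiet by Lemma~\ref{lem:rigid}. Lemma~\ref{lem:alt} then gives $\int_I\D\ge2\sigma hR^2$. By \eqref{Eprime} we have $E'\le\sigma E-\D$. Since $\sigma h\le1/2$, it follows that
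\[
E(\tau+h)\le(e^{\sigma h}-2\sigma h)R^2\le\Bigl(1-\frac{\sigma h}{2}\Bigr)R^2\le E(\tau)-\frac{\sigma\theta R_0}{2}.
\]
Lemma~\ref{lem:iter} yields $\limsup E\le eR_0^2$. As $\mu f\le E$, the first assertion holds with $C_{d,a}=2e/(\mu\kappa^2\varepsilon_0)$. Finally $H$ is bounded by \eqref{basic}, and so is $v=t\dot x$.
\end{proof}

\begin{remark}
The bound is asymptotic. The time at which it takes effect depends on $F$ and on the initial data. The constant $\varepsilon_0$, and hence $C_{d,a}$, is obtained by compactness and is not explicit.
\end{remark}

Under \eqref{G}, the restrictions on $a$ and on $\sqrt\eta\,\diam S$ can be dropped.

\begin{theorem}[All splitting parameters]\label{thm:growth}
Assume that $S$ is compact and that \eqref{G} holds in a neighborhood of $S$. Then, for all $\alpha>1$, $\eta>0$ and $a\in(1/2,1)$, every solution satisfies $F(x(t))-F^\star=\mathcal O(t^{-2})$ and $\|\dot x(t)\|=\mathcal O(t^{-1})$.
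\end{theorem}

\begin{proof}
The trajectory $x$ is bounded by Proposition~\ref{prop:existence}. In this proof, constants may depend on the solution. Fix $x^\star\in S$ and put $G:=E-c\ip{x-x^\star}{v}$, where $0<c\le\mu\lambda/a$. Then $|G-H|\le C(1+\sqrt H)$. By \eqref{vq} and \eqref{Eprime},
\[
G'\le2\mu f-\D-c\|v\|^2+c\ip{x-x^\star}{\lambda v+N}.
\]
With $c_1:=2\min\{1,\kappa\}$, we have
\[
\|v\|^2=\|y\|^2+\kappa^2\|u\|^2-2\kappa\ip yu\ge c_1(H-\mu f)-C\sqrt{\D}.
\]
By \eqref{basic} and Young's inequality, $|\ip{x-x^\star}{\lambda v+N}|\le c_1H/2+C(1+\D)$. If $c$ is small enough, we obtain
\begin{equation}\label{Gprime}
G'\le3\mu f-\frac12\D-c_2H+1,\qquad c_2:=cc_1/2 .
\end{equation}

Take $\varepsilon$ from Lemma~\ref{lem:growth} with $\beta=c_2/12$. Choose $R_0\ge1$ so large that $c_2R_0^2\ge8$, that $\omega\ge16$ in Lemma~\ref{lem:alt}, and that $G\ge R_0^2$ implies $|H-G|\le\varepsilon G/2$. Let $\theta:=\theta_0$. For large $\tau$, both \eqref{G} and $\dist(x,S)\le\varepsilon\theta$ hold.

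Let $\tau$ be large, $R^2:=G(\tau)\ge R_0^2$ and $I:=[\tau,\tau+\theta/R]$. If $\av_I\D\ge\omega R^2$, then \eqref{Gprime} gives $\av_IG'\le6R^2-8R^2+1\le-R^2$. Otherwise $I$ is quiet, and Lemma~\ref{lem:growth} gives
\[
\av_IG'\le\frac{c_2R^2}{4}-\frac{c_2R^2}{2}+1\le-\frac{c_2R^2}{8}.
\]
In both cases $G$ decreases over $I$ by at least a fixed amount. Also $G'\le3H+1\le b\max\{G,R_0^2\}$ for some $b$. By Lemma~\ref{lem:iter}, $G$ is bounded above. Hence $H$ is bounded.
\end{proof}

\begin{remark}
Condition \eqref{G} holds near $S$ if $F-F^\star$ is comparable to $\dist(\cdot,S)^p$ near $S$ for some $p$. Indeed, put $r=\dist(x,S)$ and let $\nu$ be the unit vector along $\nabla F(x)$. Then $r\|\nabla F(x)\|\le F(x+r\nu)-F(x)\le C(2r)^p$. This covers quadratic growth with a locally Lipschitz gradient.
\end{remark}

\subsection{Convergence of trajectories at and above the threshold}

\begin{theorem}[Little-o rate and point convergence]\label{thm:critical}
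Let $a\notin\mathcal R_d$ and $\alpha\ge3$. Then every solution satisfies
\[
F(x(t))-F^\star=o(t^{-2}),\qquad \|\dot x(t)\|=o(t^{-1}),
\]
and $x(t)$ and $z(t)$ converge to the same point $x_\infty\in S$. If $S$ is affine, then $x_\infty=P_S(z(t_0))$.
\end{theorem}

\begin{proof}
By \eqref{Eprime}, each $E_{x^\star}$ is nonincreasing and $\int^\infty\D\,d\tau<\infty$. Hence $y$, $z$ and $w:=y+\lambda z$ are bounded. Since $x'+\lambda x=w$, the functions $x$ and $H$ are bounded too. As $F(x)\to F^\star$, it follows that $\dist(x,S)\to0$.

Let $L:=\operatorname{span}(S-S)$. Then $P_{L^\perp}x$ converges. For $\xi,\zeta\in S$, the difference $E_\xi-E_\zeta$ converges, and it equals $\kappa k^2\ip{z}{\zeta-\xi}$ plus a constant. Thus $P_Lz$ converges.

Next, $(y-kz)'=-N$, and $N\in L^2(d\tau)$ by \eqref{basic}. Writing $w=(y-kz)+(k+\lambda)z$, we see that $P_L(w(\tau)-w(\tau-s))\to0$ for each fixed $s$. With $\tau_0=\log t_0$, variation of constants gives
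\[
v(\tau)=w(\tau)-\lambda x(\tau)=\int_0^{\tau-\tau_0}\lambda e^{-\lambda s}\bigl(w(\tau)-w(\tau-s)\bigr)\,ds+\mathcal O(e^{-\lambda\tau}).
\]
So $P_Lv\to0$ by dominated convergence. Together with the convergence of $P_{L^\perp}x$, this shows that
\begin{equation}\label{confined}
\max_{0\le s\le1}\|x(\tau+s)-P_Sx(\tau)\|\to0 .
\end{equation}

Fix $R_0>0$. Apply Lemma~\ref{lem:alt} with $\varepsilon=\varepsilon_0$ and $\theta=\min\{\theta_0,R_0\}$. Suppose that $R^2:=H(\tau)\ge R_0^2$ at a large time $\tau$. By \eqref{confined} and Lemma~\ref{lem:rigid}, used with $x^\star=P_Sx(\tau)$, the interval $[\tau,\tau+\theta/R]$ is not quiet. Hence $\int_\tau^{\tau+1}\D\ge\omega\theta R_0$. This is impossible for large $\tau$, so $H\to0$.

The two rates follow, and also $x-z\to0$. Since $P_Lz$ and $P_{L^\perp}x$ converge, $x$ and $z$ have a common limit $x_\infty\in S$. If $S$ is affine, then $\nabla F$ is everywhere orthogonal to $L$ \cite[Lemma~5.2]{IOYZ}. In that case $P_Lz$ is constant, so $x_\infty=P_S(z(t_0))$.
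\end{proof}

\begin{remark}
The overshoot experiment in \cite[Section~6.3]{IOYZ} has $d=2$, $a=0.95$, $\alpha=3$ and $\gamma=0$. It is covered by Theorem~\ref{thm:critical}.
\end{remark}

\section{Examples and Sharpness}\label{sec:examples}

\subsection{The accelerated order is attained}

\begin{proposition}\label{prop:lower}
Let $d=1$, $M=1$, $F(x)=x^2/2$ and $1<\alpha<2$. There is $c_a>0$, depending only on $a$, such that for Lebesgue-almost all initial data
\[
c_a\frac{(\alpha-1)^2(2-\alpha)}{\eta}\le\limsup_{t\to\infty}t^2F(x(t))<\infty .
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:growth} and its proof, $(tx,y,z)$ is bounded along each solution. In these variables and in the time $\tau$, the vector field has divergence $2-\alpha-\eta u^2/k^2$. For $j\in\mathbb N$ with $j\ge\log t_0$, consider the initial data for which
\[
\|(tx,y,z)\|\le j\quad\text{and}\quad \eta u^2/k^2\le2-\alpha-1/j\qquad\text{for all }\tau\ge j .
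\]
The image of this set under the flow stays bounded. By Liouville's formula its volume, if positive, would grow exponentially. The set is therefore null. Hence $\limsup u^2\ge k^2(2-\alpha)/\eta$ for almost all data.

It remains to bound $u$ in terms of $f$. Put $\bar f:=\limsup f$ and $\bar v:=\limsup|v|$. On an interval of length $h$ we have $|v|\le2\max|x|/h+h\max|v'|$. Here $|x|=\sqrt{2f}/t$ and $|v'|\le t\sqrt{2f}+\mathcal O(1)$. Taking $h=1/t$ gives $\bar v\le3\sqrt{2\bar f}$. By \eqref{vq},
\[
(q-kx)'=-\frac{\eta}{k^2(1+\kappa)^3}(q-v)^2(\kappa q+v).
\]
Fix $\varepsilon>0$. At large times at which $|q|\ge\max\{1,1/\kappa\}\bar v+\varepsilon$, the right side has the sign of $-q$ and is bounded away from zero. Since $x\to0$, it follows that $\limsup|q|\le\max\{1,1/\kappa\}\bar v$. As $u=(q-v)/(1+\kappa)$, we get $\limsup u^2\le C_a\bar f$.
\end{proof}

\subsection{Linear feedback can destroy the acceleration}
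A positive $\gamma$ adds a dissipative term to \eqref{Eprime}. Nevertheless it can make the rate worse, even for objectives covered by Theorem~\ref{thm:growth}.

\begin{proposition}\label{prop:gamma}
Let $d=1$, $\gamma>0$ and $1<\alpha<3/2$. There are $p>4$ and $\rho<2$ such that, for $F(x)=|x|^p/p$ and every large $t_0$, some solution of \eqref{SYS} satisfies $\limsup_{t\to\infty}t^\rho F(x(t))>0$.
\end{proposition}

\begin{proof}
Put $\rho:=2\alpha p/(p+2)$ and $\nu:=\rho(1/2-1/p)$. Since $\lambda<1/2$, we can choose $p$ slightly below $2/\lambda$ so that $p>4$, $\rho<2$ and $1/2<\nu<1$. The variables $w:=y/t$ and $s:=\dot x-w$ satisfy
\[
\dot s=-\frac\alpha ts-\frac\lambda tw-(1-a)\nabla F(x),\qquad \dot w=-\mu\nabla F(x)-\Gamma(t)w,
\]
where $\Gamma(t)\ge\gamma$. Define
\[
W:=\frac12s^2+(1-a)F(x),\qquad \widetilde W:=W+\frac{\rho}{pt}xs .
\]
Using $x\nabla F(x)=pF(x)$ and $\alpha-\rho/p=\rho/2$, we find
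\[
\frac{d\widetilde W}{dt}+\frac\rho t\widetilde W=\mathcal O\Bigl(|\nabla F(x)||w|+\frac{|sw|}{t}+\frac{|x|(|s|+|w|)}{t^2}\Bigr).
\]
Start with $w(t_0)=0$ and $t_0^\rho W(t_0)=1$. As long as $1/2\le t^\rho W\le2$, we have
\[
|x|\le Ct^{-\rho/p},\qquad |s|\le Ct^{-\rho/2},\qquad |\nabla F(x)|+|w|\le Ct^{-\rho/2-\nu}.
\]
The bound on $w$ follows from $\Gamma\ge\gamma$ by variation of constants, and $C$ does not depend on $t_0\ge1$. Consequently
\[
\frac{d}{dt}\bigl(t^\rho\widetilde W\bigr)=\mathcal O\bigl(t^{-2\nu}+t^{-1-\nu}+t^{\nu-2}\bigr),\qquad t^\rho(\widetilde W-W)=\mathcal O(t^{\nu-1}).
\]
The first error is integrable and the second tends to zero. For large $t_0$, the inequalities $1/2\le t^\rho W\le2$ therefore hold for all $t\ge t_0$.

Suppose that $t^\rho F(x)\to0$. Then $\dot x=s+w$ eventually has constant sign and modulus at least $t^{-\rho/2}/2$. Since $\rho<2$, this makes $x$ unbounded, a contradiction.
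\end{proof}

\subsection{Resonance in the plane}
At $a=2/3$ we have $\kappa=1$. The dissipation then vanishes exactly when $v_i=\pm q_i$ for each $i$. A particle that bounces at constant speed across a thin wedge nearly meets this condition. At the same time, the slanted walls keep it away from the minimizer at the apex.

\begin{theorem}[Failure of the universal bound]\label{thm:resonance}
Let $d=2$, $a=2/3$, $M=\mathrm{Id}$, $\eta>0$ and $1<\alpha<3/2$. For every $K>0$ there are a convex function $F$, with locally Lipschitz gradient and a unique minimizer, and a solution of \eqref{SYS} such that
\[
\limsup_{t\to\infty}t^2\bigl(F(x(t))-F^\star\bigr)\ge K .
\]
Thus, in the plane, the conclusion of Theorem~\ref{thm:main} holds for all $\alpha\in(1,3)$ if and only if $a\ne2/3$.
\end{theorem}

The proof is given in Appendix~\ref{app:res}.

\section{Conclusion}\label{sec:conclusion}
The cubic feedback in \eqref{SYS} can supply the damping that Nesterov's ODE lacks when $1<\alpha<3$. For objectives with a unique minimizer and $a\notin\mathcal R_d$, it restores the rate $\mathcal O(t^{-2})$ with an asymptotic constant independent of the objective and the data. At $\alpha=3$ it gives the rate $o(t^{-2})$. In the plane, $a=2/3$ is the only value at which the universal bound fails.

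We have not settled the following points. For $d\ge3$, we do not know which values $a\in\mathcal R_d\setminus\{2/3\}$ admit a universal bound. The objective in Theorem~\ref{thm:resonance} depends on $K$, and we do not know whether $t^2(F(x(t))-F^\star)$ can be unbounded for a single objective with a unique minimizer. For $\alpha<3$, our results do not cover unbounded solution sets, or large compact ones without \eqref{G}. Finally, Proposition~\ref{prop:gamma} leaves open the case $\gamma>0$, $3/2\le\alpha<3$.

\appendix

\section{Proof of Lemma~\ref{lem:iter}}\label{app:iter}
Define $R_j^2:=\max\{G(\tau_j),R_0^2\}$ and $\tau_{j+1}:=\tau_j+\theta/R_j$ for $j\ge1$. On $[\tau_j,\tau_{j+1}]$ we have $G\le R_j^2e^{b\theta/R_0}$. If $G(\tau_j)\ge R_0^2$, then $G(\tau_{j+1})\le G(\tau_j)-c$. So $G(\tau_j)<R_0^2$ for some $j$, and by induction $R_j^2\le R_0^2e^{b\theta/R_0}$ from that index on. In particular $\tau_j\to\infty$, and the claim follows. \qed

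\section{Proof of the Resonance Theorem}\label{app:res}

\emph{Step 1: the objective and an almost invariant quantity.}
By \eqref{scaling} we may assume $\eta=8\lambda^2$. Since $\lambda<1/2$, we can fix $p>4$, slightly below $2/\lambda$, such that
\[
\beta:=\frac2p-\lambda\quad\text{satisfies}\quad0<p\beta<\frac{2}{p+2}.
\]
For a small angle $\varphi>0$, let
\[
\mathcal W:=\{x:\ |x_1|\le x_2\tan\varphi\},\qquad
F(x):=\frac32\Bigl(\frac1p\|x\|^p+\frac12\dist(x,\mathcal W)^2\Bigr),\qquad t_0:=e^{1/\varphi}.
\]
This function is convex, its gradient is locally Lipschitz, and its only minimizer is $0$. Put
\[
w:=x-P_{\mathcal W}x,\qquad A:=t^2\|x\|^p,\qquad B:=t^2\|w\|^2,\qquad \Delta:=\sum_i(q_i^2-v_i^2)^2 .
\]
As $\mathcal W$ is a convex cone, $\ip xw=\|w\|^2$ and $w$ lies in the polar cone. The latter gives $w_2\le-\|w\|\sin\varphi$. Equations \eqref{vq} read
\begin{equation}\label{B1}
v'=-t^2\|x\|^{p-2}x-t^2w-\lambda v-N,\qquad q'=\lambda v-N,\qquad N_i=(q_i-v_i)^2(q_i+v_i).
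\end{equation}
The energy $\En:=4E_0=\frac2pA+B+2\|y\|^2+2\|u-\lambda x\|^2$ satisfies, by \eqref{Eprime},
\begin{equation}\label{B2}
\En'=2\beta A+2(1-\lambda)B-2\Delta\le p\beta\En+2B-2\Delta .
\end{equation}
Let $x^\perp:=(x_2,-x_1)$, and define
\[
\ell:=\ip{x^\perp}{v},\qquad \Lambda:=\ell^2+\|x\|^2B,\qquad \Pi:=t^{4/p}q_1^2\Lambda,\qquad J:=\frac{\Pi}{\En^{2+2/p}} .
\]
Using \eqref{B1} and $\|x\|^2\ip wv=\|w\|^2\ip xv+\ip{x^\perp}{w}\ell$, we compute
\begin{align}
\Lambda'&=-2\lambda\Lambda-2\ell\ip{x^\perp}{N}+Z,\qquad Z:=B\bigl(4\ip xv+2(1+\lambda)\|x\|^2\bigr),\label{B3}\\
\Pi'-2\beta\Pi&=t^{4/p}\bigl[2\lambda q_1v_1\Lambda-2q_1N_1\Lambda-2q_1^2\ell\ip{x^\perp}{N}+q_1^2Z\bigr].\label{B4}
\end{align}
From now on, constants depend only on $p$ and $\lambda$. If $\En\ge1/2$, then $\|x\|+\|v\|+\|q\|\le C\sqrt{\En}$, and hence
\begin{equation}\label{B5}
|\En'|\le C\En^2,\qquad J\le C(A/\En)^{2/p}\le C' .
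\end{equation}

\emph{Step 2: estimates on short intervals.}
Put $J_*:=(2+2/p)^{-(2+2/p)}$. Call a time $\tau\ge\log t_0$ \emph{admissible} if
\[
1\le\En(\tau)\le t^{2/(p+2)}\qquad\text{and}\qquad J(\tau)\ge J_*/4 .
\]
For such a time, define the numbers
\[
R:=\sqrt{\En(\tau)},\qquad h:=\frac{\varphi}{R^2},\qquad s:=\Bigl(\frac Rt\Bigr)^{2/p},\qquad \Omega:=\frac Rs,
\]
and the interval $I:=[\tau,\tau+h]$. The number $s$ is the length scale of the motion, and $\Omega$ is its frequency. The symbol $o(\cdot)$ refers to $\varphi\to0$, uniformly over solutions and admissible times. Since $t\ge e^{1/\varphi}$,
\begin{equation}\label{B6}
\Omega/R^2\ge t^{1/p},\qquad \Omega h\ge\varphi t^{1/p}\to\infty .
\end{equation}
By \eqref{B5} and \eqref{B1}, we have on $I$
\[
\En=R^2(1+\mathcal O(\varphi)),\quad \|x\|\le Cs,\quad \|w\|\le CR/t,\quad \|N\|\le CR^3,\quad q=q(\tau)+\mathcal O(\varphi R).
\]
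Averaging the equation for $v_2$ gives
\[
\sin\varphi\,\av_I\bigl(t^2\|w\|\bigr)\le C\bigl(R/h+R^2/s+R^3\bigr)\le C\Omega R .
\]
Thus $\av_IB\le C\Omega R^2/(\varphi t)$. Since $p>4$ and $\Omega\ge R^2$, it follows that
\begin{equation}\label{B7}
\Omega\,\av_IB\le CR^4\,t^{4/p-1}/\varphi=o(R^4),\qquad \av_IB=o(R^2).
\end{equation}
As $|Z|\le Cs^2\Omega B$, we get $\av_I|Z|=o(s^2R^4)$. Then \eqref{B3} gives $\int_I|\Lambda'|\le C\varphi s^2R^2$. At time $\tau$ we have
\[
\Bigl(\frac{q_1}{R}\Bigr)^2\frac{\Lambda}{(sR)^2}=J\ge J_*/4,
\]
and both factors are bounded. Consequently
\begin{equation}\label{B8}
\En,\ \Pi\ \text{and}\ J\ \text{vary on $I$ by factors }1+\mathcal O(\varphi).
\end{equation}

\emph{Step 3: averaging.}
We claim that
\begin{equation}\label{B9}
\av_I(\log\Pi)'\ge2\beta-o(R^2),
\end{equation}
and that there is $c>0$ such that, for all small $\varphi$,
\begin{equation}\label{B10}
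J(\tau)\le J_*/2\quad\Longrightarrow\quad\av_I\Delta\ge cR^4 .
\end{equation}

Take any sequence of solutions and admissible times with $\varphi\to0$, and draw a time uniformly from $I$. Along a subsequence, $(x/s,v/R)$ converges in law to a bounded random vector $(X,V)$. We may also assume that $q/R\to Q$ and $\Lambda/(sR)^2\to\Lambda_0$ uniformly, where $Q$ and $\Lambda_0$ are constants with $Q_1^2\Lambda_0\ge J_*/4$. We have $|x_1|\le\|x\|\sin\varphi+\|w\|=o(s)$ and $\|x\|=o(R)$. Together with \eqref{B7}, this gives, almost surely,
\begin{equation}\label{B11}
X_1=0,\qquad X_2^2V_1^2=\Lambda_0>0,\qquad \frac2p\|X\|^p+\|V\|^2+\|Q\|^2=1 .
\end{equation}
In particular $|X_2|$ is bounded away from zero.

By \eqref{B6}, $\Omega^{-1}\av_I\psi'\to0$ for any uniformly bounded $C^1$ functions $\psi$. We apply this to
\[
\frac{x_1}{s}\,\chi\Bigl(\frac{x_2}{s}\Bigr)\quad(\chi\in C^1(\R)),\qquad \frac{\ip xv}{sR},\qquad \frac{\|x\|^2\ip xv}{s^3R}.
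\]
Since $\ip xv'=\|v\|^2-A-B+\mathcal O(R^4/\Omega)$, we obtain
\begin{gather}
\Ex[V_1\chi(X_2)]=0,\label{B12}\\
\Ex\bigl[\|V\|^2-\|X\|^p\bigr]=0,\qquad
\Ex\bigl[2\ip XV^2+\|X\|^2(\|V\|^2-\|X\|^p)\bigr]=0.\label{B13}
\end{gather}

Now divide \eqref{B4} by $R^{6+4/p}$ and average over $I$. The first term on the right tends to zero, because $R\ge1$ and $\Ex V_1=0$. The last term tends to zero by the bound on $Z$. By \eqref{B11}, the two middle terms converge to
\[
-2\,\Ex\bigl[Q_1X_2^2V_1(V_1+Q_1)\cdot(Q_1-V_1)^2(Q_1+V_1)\bigr]
=-2Q_1\,\Ex\bigl[V_1X_2^2\,(Q_1^2-\Lambda_0/X_2^2)^2\bigr].
\]
This vanishes by \eqref{B12}. Since the sequence was arbitrary,
\[
\av_I(\Pi'-2\beta\Pi)=o(R^{6+4/p})=o(R^2)\,\Pi(\tau).
\]
By \eqref{B8}, $\Pi(\tau+h)/\Pi(\tau)=1+h(2\beta+o(R^2))$. Taking logarithms and using $hR^2=\varphi$ gives \eqref{B9}.

If \eqref{B10} failed for every $c$, there would be a sequence with $J(\tau)\le J_*/2$ and $\av_I\Delta=o(R^4)$. In the limit, $V_i^2=Q_i^2$ almost surely. Then $\|V\|$ is constant, and so is $\|X\|$ by \eqref{B11}. The first identity in \eqref{B13} gives $\|X\|^p=\|Q\|^2$. The second then gives $X_2V_2=0$, so $Q_2=0$. By \eqref{B11},
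\[
Q_1^2=|X_2|^p=(2+2/p)^{-1}.
\]
Hence $J(\tau)\to Q_1^2\Lambda_0=Q_1^4X_2^2=J_*$. This contradiction proves \eqref{B10}.

\emph{Step 4: an invariant region.}
We first fix a large number $\Pi_0$ and then take $\varphi$ small. We claim that if $\tau$ is admissible and $\Pi(\tau)\ge\Pi_0$, then the same holds at $\tau+h$.

By \eqref{B5}, $R^{4+4/p}\ge\Pi_0/C'$. So $R$ is as large as we wish, and $\En(\tau+h)\ge1$ by \eqref{B8}. From \eqref{B2} and \eqref{B7},
\begin{equation}\label{B14}
\av_I(\log\En)'\le p\beta+o(1)-R^{-2}\av_I\Delta .
\end{equation}
Since $p\beta<2/(p+2)$, the inequality $\En\le t^{2/(p+2)}$ holds at $\tau+h$.

If $J(\tau)\ge J_*/2$, then $J(\tau+h)\ge J_*/4$ by \eqref{B8}. Otherwise \eqref{B9}, \eqref{B10} and \eqref{B14} give
\[
\av_I(\log J)'\ge-o(R^2)+(2+2/p)\bigl(cR^2-p\beta-o(1)\bigr)>0,
\]
because $R$ is large.

If $\Pi(\tau)\ge2\Pi_0$, then $\Pi(\tau+h)\ge\Pi_0$ by \eqref{B8}. Otherwise $R^{4+4/p}\le8\Pi_0/J_*$, a bound independent of $\varphi$. Then \eqref{B9} gives $\Pi(\tau+h)>\Pi(\tau)$ for small $\varphi$. This proves the claim.

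Finally, let $b^{4+4/p}=\Pi_0$ and take the initial state
\[
x=z=\bigl(0,(b/t_0)^{2/p}\bigr),\qquad y=(b,0).
\]
For this state $\Pi=\Pi_0$, $\En=(2+2/p)b^2+o(1)$ and $J=J_*+o(1)$. The initial time is therefore admissible for small $\varphi$. Iterating the claim gives a sequence of admissible times with $\Pi\ge\Pi_0$. These times tend to infinity, since $h\ge\varphi t^{-2/(p+2)}$. At each of them, \eqref{B5} and $J\ge J_*/4$ give
\[
t^2F(x(t))\ge\frac{3}{2p}A\ge c'\En\ge c''\,\Pi_0^{\,p/(2p+2)} .
\]
The right side exceeds $K$ if $\Pi_0$ is large enough. \qed

\end{document}
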